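# MaxEnt Inverse Optimal Control without an Error Floor: Weak Regression Suffices When Actions Are Continuous

Claude

*Autonomous unpublished manuscript*

**Abstract**

In high dimensions, maximum entropy inverse optimal control (MaxEnt IOC) is usually carried out by fitting the log-partition function with regression. The regression error then remains in the excess loss, however many demonstrations are collected. We show that this floor can be removed when actions are continuous. Our estimator uses no value function, no simulation, and no model of the exogenous process to which the demonstrator reacts. It uses one regression on the demonstrations, which may be almost entirely wrong. If the regression explains a fraction $\gamma^2$ of its target, then $n$ demonstrations of a MaxEnt agent with $d$ reward features give excess loss $O(d/(\gamma^2n))$, and this rate is minimax optimal. For strongly concave rewards, and for bounded nonconcave rewards on pose sequences, the bound has no concentrability coefficient and no explicit dependence on horizon or dimension, and it tolerates misspecification. With a fixed-bandwidth kernel smoother, the rate $1/n$ holds for every exogenous law under which the reward is identifiable. In contrast, with a finite action set, every estimator can be forced to converge arbitrarily slowly.

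## 1 Introduction

MaxEnt IOC explains demonstrated behavior by a reward function under which the demonstrator trades expected return against causal entropy [1, 2]. Fitting the reward requires the log-partition function, which is the solution of a stochastic control problem. For human activity observed in video, that problem has hundreds of dimensions.

Huang, Farahmand, Kitani and Bagnell [3] made the method usable at this scale by combining a backward pass of regressions with a forward pass of simulations. Their excess loss bound contains a term that does not decrease with the number of demonstrations. It is the squared regression error, multiplied by concentrability coefficients and a polynomial in the horizon. Later work obtains the rate $1/n$, either by solving the control problem exactly [4] or by requiring the regressions to converge quickly [5, 6]. Neither can be expected in hundreds of dimensions.

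The application in [3] has a second difficulty. The demonstrator reacts to another person, whose motion has no known model and can only be replayed from recordings. A planner that is given a recording sees a future that the demonstrator did not see. We therefore ask whether the reward can be learned at the parametric rate when the value function, the policy and the partner's law are all too complex to estimate.

Our algorithm rests on one observation. If a demonstration is deformed without looking ahead, the result is another causal policy. Its entropy differs from the original by a log-Jacobian, which can be computed without knowing either policy. Optimality of the demonstrator thus gives equations that are linear in the reward and hold exactly for every such deformation. Regression is needed only to choose informative deformations. This construction joins Stein's identity, as used in score matching [7, 8], with the Euler equation method of econometrics [9].

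Our analysis turns these equations into a finite-sample bound on the MaxEnt loss itself, without error propagation over time (Theorem 1). It gives the rate $1/n$ with no smoothness assumption on the exogenous law (Theorem 2). We also prove that the dependence on the quality of the regression is optimal (Theorem 3), and that no analogous result holds for finite action sets (Theorem 4).

## 2 IOC with an Unknown Exogenous Process

Let $W=(W_1,\dots,W_{T+1})$ be a process on standard Borel spaces with an arbitrary unknown law $P$. At time $t\le T$ the agent sees $X_t=(W_{1:t},A_{1:t-1})$ and draws $A_t\in\mathbb R^D$ from a density $\pi_t(\cdot|X_t)$. The trajectory $Z=(A_{1:T},W)$ has law $P(dw)\prod_t\pi_t(a_t|x_t)\,da_t$. Write $Z_t=(X_t,A_t)$ and $Z_{T+1}=Z$.

A policy is *admissible* if $|A_{1:T}|^2$ and every $\log\pi_t(A_t|X_t)$ are integrable. Its causal entropy is $H(\pi)=-\sum_t\mathbb E_\pi\log\pi_t(A_t|X_t)$. We write $\mathrm{KL}(\pi\|\pi')$ for the divergence between trajectory laws.

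The total reward is
$$R_\theta(a,w)=f_0(a,w)+\langle\theta,f(a,w)\rangle,\qquad\theta\in\Theta,$$
where $f_0$ and $f$ are known and $\Theta\subset\mathbb R^d$ is convex and compact with nonempty interior. This includes systems $y_{t+1}=\Phi(y_t,a_t)+W_{t+1}$ with known $\Phi$ and unknown disturbance law, for which $f$ is obtained by unrolling the dynamics. The symbol $\nabla_t$ denotes differentiation in $a_t$, with $w$ and all other actions held fixed. The following assumption is in force whenever actions are continuous.

**Assumption 1.** *There are $\beta,c_0>0$ and an integrable $K(W)\ge0$ such that, for all $\theta\in\Theta$ and all $w$, the function $R_\theta(\cdot,w)$ has a $\beta$-Lipschitz gradient and*
$$-K(w)-\beta|a|^2\le R_\theta(a,w)\le K(w)-c_0|a|^2 .$$

The MaxEnt policy is $\pi_{\theta,t}=\exp(Q_t-V_t)$, where
$$Q_T=\mathbb E[R_\theta|W_{1:T}],\qquad V_t=\log\int e^{Q_t}da_t,\qquad Q_{t-1}=\mathbb E[V_t|W_{1:t-1}].\tag{1}$$
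Actions are held fixed in these expectations. The log-partition function is $\log\mathcal Z_\theta=\mathbb EV_1$.

We observe $n$ independent trajectories of an admissible policy $\zeta$. Expectations without a subscript refer to $\zeta$. Up to an additive constant, the loss of [3] without its ridge term is
$$L(\theta)=\log\mathcal Z_\theta-\mathbb ER_\theta=H(\zeta)+\mathrm{KL}(\zeta\|\pi_\theta),$$
where the second equality is Lemma 5. If $\zeta=\pi_{\theta^*}$, the excess loss $L(\theta)-L(\theta^*)$ equals $\mathrm{KL}(\zeta\|\pi_\theta)$.

An *instrument* is a sequence of square-integrable functions $u_t(Z_t)\in\mathbb R^{D\times d}$, each with a bounded continuous derivative in $a_t$, such that $\sum_t\mathbb Eu_t^\top u_t\succ0$. Define
$$S_\theta(Z)=\sum_{t=1}^T\big(\operatorname{div}_tu_t+u_t^\top\nabla_tR_\theta\big),\qquad G(Z)=\sum_{t=1}^Tu_t^\top u_t,\qquad B(Z)=\sum_{t=1}^Tu_t^\top\nabla_tf .$$
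Here $\nabla_tf\in\mathbb R^{D\times d}$, and the divergence in $a_t$ is taken column by column. The vector $S_\theta\in\mathbb R^d$ is affine in $\theta$ with slope $B$, and it can be computed from one recording. Lemma 8 shows that
$$\zeta=\pi_{\theta^*}\quad\Longrightarrow\quad\mathbb ES_{\theta^*}=0\ \text{ for every instrument and every }P.\tag{2}$$

> **Algorithm 1 – Instrumented MaxEnt IOC**
>
> 1. On separate demonstrations, regress $\nabla_tf(Z)$ on $Z_t$ to obtain $u_t$, for $t=1,\dots,T$.
> 2. Average $S_\theta$ and $G$ over the $n$ demonstrations to obtain $\hat S_\theta$ and $\hat G$.
> 3. Return $\hat\theta\in\operatorname{argmin}_{\theta\in\Theta}|\hat G^{-1/2}\hat S_\theta|^2$, or any point of $\Theta$ if $\hat G$ is singular.

The targets in Step 1 are observed, and they depend neither on $\theta$ nor on another regression. Step 3 is a convex least-squares problem in $d$ variables.

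The regression function of Step 1 is $M_t=\mathbb E[\nabla_tf|Z_t]$. Put
$$J=\sum_t\mathbb EM_t^\top M_t,\qquad\|\Delta\|_\zeta^2=\Delta^\top J\Delta=\sum_t\mathbb E|M_t\Delta|^2 .$$
We call $\theta^*$ *identifiable* if it is interior to $\Theta$ and no other parameter induces the same trajectory law. If $\zeta=\pi_{\theta^*}$ for such a parameter, then $J\succ0$ (Lemma 7).

**Definition 1** (Edge of an instrument). *The edge of $u$ is the largest $\gamma\in[0,1]$ such that*
$$\min_{c\in\mathbb R^d}\sum_t\mathbb E|M_t\Delta-u_tc|^2\le(1-\gamma^2)\|\Delta\|_\zeta^2\qquad\text{for all }\Delta\in\mathbb R^d .$$

Taking $c=\Delta$ shows that a regression with relative error at most $\varepsilon_{\rm reg}<1$ in every direction has $\gamma^2\ge1-\varepsilon_{\rm reg}^2$.

Neither $\hat\theta$ nor $\gamma$ changes if all $u_t$ are multiplied on the right by one invertible matrix. In the analysis we therefore normalize $\mathbb EG=I$. Given $\theta^*\in\Theta$, define
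$$\ell^2=\sup_{|c|=1}\sum_t\mathbb E\|\nabla_t(u_tc)\|_F^2,\qquad\Lambda=\sup_{|c|=1,\,t,\,z_t}\|\nabla_t(u_tc)\|_{\rm op},\qquad v=\|\operatorname{Cov}S_{\theta^*}\|_{\rm op},$$
$$n_0=8\,\mathbb E\|G-I\|_F^2+8\gamma^{-2}\,\mathbb E\|(B-\mathbb EB)J^{-1/2}\|_F^2 .$$

**Theorem 1.** *Suppose $J\succ0$ and $u$ has edge $\gamma>0$. Fix $\theta^*\in\Theta$ and $\delta\in(0,1)$, and let $\varepsilon=\mathrm{KL}(\zeta\|\pi_{\theta^*})$. If $n\ge n_0/\delta$, then with probability at least $1-\delta$,*
$$\|\hat\theta-\theta^*\|_\zeta^2\le\frac{48}{\gamma^2}\Big[\frac{vd}{\delta n}+(\beta+2\ell^2)\varepsilon+8\Lambda^2\varepsilon^2\Big].\tag{3}$$
*Moreover,*
$$\mathrm{KL}(\zeta\|\pi_\theta)\le C_0\,\varepsilon+C_1\|\theta-\theta^*\|_\zeta^2\qquad\text{for all }\theta\in\Theta\tag{4}$$
*in each of the following cases.*

*(a) Every $R_\theta(\cdot,w)$ is $\alpha$-strongly concave. Then $C_1=1/\alpha$ and $C_0=2\beta/\alpha$.*

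*(b) $R_\theta=\sum_t\big[r_t^\theta(a_{t-1},a_t,w_{1:t})-|a_t|^2/2\big]$, where $r_1^\theta$ does not depend on $a_0$, and every $r_t^\theta$ is continuously differentiable in the actions with $|r_t^\theta|\le b_0$ and $|\nabla r_t^\theta|\le b_1$. Then $C_1=36e^{56b_0}(1+b_1)^2$ and $C_0=3+24b_1^2C_1$.*

*In particular, in either case, if $\zeta=\pi_{\theta^*}$ then with probability at least $1-\delta$,*
$$L(\hat\theta)-L(\theta^*)\le\frac{48\,C_1v\,d}{\gamma^2\,\delta\,n}.\tag{5}$$

The regression error now appears as a factor of the statistical term. A regression that explains one percent of its target costs a factor of one hundred in demonstrations, and the excess loss still tends to zero. Its quality is measured only on the demonstrator's own distribution, so no concentrability coefficient is needed.

The variance $v$ also need not grow with $T$ or $D$. Let
$$N_{t,j}=\mathbb E[\nabla_tR_{\theta^*}|Z_{t+j}]-\mathbb E[\nabla_tR_{\theta^*}|Z_{t+j-1}],\qquad 1\le j\le T+1-t .$$
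Suppose $\mathbb E[N_{t,j}N_{t,j}^\top|Z_t]\preceq\sigma_j^2I$ for all $t$, and put $\sigma=\sum_j\sigma_j$. When $\zeta=\pi_{\theta^*}$, Lemma 9 gives
$$v\le2(\beta+\ell^2+\sigma^2).\tag{6}$$

A positive edge is always available. The next result requires neither (a) nor (b).

**Theorem 2.** *Let the $W_t$ be Euclidean vectors, and let $\zeta=\pi_{\theta^*}$ with $\theta^*$ identifiable. In Step 1, use $n$ further demonstrations $\tilde Z^{(i)}$ and set*
$$u_t(z_t)=\frac1n\sum_{i=1}^n e^{-|z_t-\tilde Z_t^{(i)}|^2}\,\nabla_tf(\tilde Z^{(i)}).$$
*Then $|\hat\theta-\theta^*|=O_{\mathbb P}(n^{-1/2})$. If also $\mathbb Ee^{\eta|f|}<\infty$ for some $\eta>0$, then $L(\hat\theta)-L(\theta^*)=O_{\mathbb P}(1/n)$.*

The bandwidth is fixed, so this smoother is not even a consistent estimate of $M_t$. The constants in Theorem 2 depend on the instance, and Theorem 3 shows that they must.

## 3 Learning Rewards from Human Interactions

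In the dual-agent model of [3], the reacting person controls their pose perfectly. We may thus take $A_t$ to be that pose and $W_t$ the pose of the initiator. The reward at time $t$ depends on two consecutive poses and on the initiator.

With a Gaussian reference measure and smooth bounded features, this is case (b). If each $\nabla r_t^\theta$ is $b_2$-Lipschitz, Assumption 1 holds with $\beta=1+2b_2$. Since $\nabla_tR_{\theta^*}$ is known at time $t+1$, we can take $\sigma=b_1$. For a MaxEnt demonstrator and $n\ge n_0/\delta$, (5) and (6) give
$$L(\hat\theta)-L(\theta^*)\le C(b_0,b_1,b_2)\,\frac{(1+\ell^2)\,d}{\gamma^2\,\delta\,n}.$$
This bounds the loss of the whole sequence, for every horizon, pose dimension and law of the initiator.

**Pose features.** Suppose the features with unknown weights at time $t$ depend only on $(a_t,w_{1:t})$, and the transition reward is part of $f_0$. Then $M_t=\nabla_tf$ is observed. The choice $u_t=\nabla_tf$ has $\gamma=1$, and no regression is needed.

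**Unrecorded cues.** The process $W$ may contain signals that the demonstrator sees and the camera does not. Theorem 1 only requires that $f_0$, $f$ and $u$ be computable from the recording.

**Replay.** The instrument must not look ahead. Let $R_\theta=-a^2/2+\theta ay$, where a fair coin $y\in\{0,1\}$ is revealed after the action. The demonstrator plays $A\sim\mathcal N(\theta^*/2,1)$. A model that conditions on the whole recording uses $\mathcal N(\theta y,1)$, and its maximum likelihood and score matching estimates both converge to $\theta^*/2$. Equation (2) with $u=1$ reads $\mathbb E[\theta y-A]=0$ and gives $\theta^*$.

## 4 Lower Bounds

In this section an estimator is any measurable, possibly randomized, map from the demonstrations to $\Theta$. It knows the features and the instrument, but not $P$.

### 4.1 Dependence on the Edge

**Theorem 3.** *For every $d\ge1$ there are features, a set $\Theta$ and an instrument, with $T=D=1$, $\alpha=\beta=1$ and $\ell=\Lambda=0$, such that the following holds. For every $\gamma\in(0,1/2]$, every $n$ and every estimator, there are $P$ and $\theta^*$ for which, with $\zeta=\pi_{\theta^*}$, the edge is at least $\gamma$, $v\le2$, $n_0=O(d^2/\gamma^2)$, and*
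$$L(\hat\theta)-L(\theta^*)\ge\frac1{400}\min\Big\{1,\frac d{\gamma^2n}\Big\}$$
*with probability at least $1/6$.*

At fixed confidence and for $n\gtrsim d^2/\gamma^2$, the bound (5) is therefore optimal jointly in $d$, $\gamma$ and $n$. Letting $\gamma\to0$ shows that no uniform guarantee is possible without a lower bound on the edge.

### 4.2 Finite Action Sets

Let $T=1$. The context $W_1=s$ is uniform on $[0,1]$. The outcome $W_2=y\in\{0,1\}$ has conditional mean $p(s)\in[1/4,3/4]$, where $p$ is unknown and measurable. Let $R_\theta=-a^2/2+\theta ay$ and $\Theta=[0,3]$.

For $a\in\mathbb R$, the instrument $u=1$ has edge at least $1/3$, and (5) gives the rate $1/n$ uniformly in $p$. Now restrict the demonstrator to a finite action set, replacing the integral in (1) by a sum.

**Theorem 4.** *Let $\mathcal A\subset\mathbb R$ be finite with $|\mathcal A|\ge2$. For every sequence $\omega_n\to0$ and every sequence of estimators $\hat\theta_n$, there is a single pair $(p,\theta^*)$ with $\theta^*\in[1,2]$ such that, for $\zeta=\pi_{\theta^*}$,*
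$$\mathbb P\{L(\hat\theta_n)-L(\theta^*)\ge\omega_n\}\ge1/3\qquad\text{for infinitely many }n .$$

The parametric rate is thus a consequence of continuous actions, and no fixed quantization of the action set preserves it.

## 5 Discussion

The closest guarantees for MaxEnt IOC need much more than a positive edge. Schlaginhaufen and Kamgarpour [4] prove $O(1/n)$ excess loss on general state and action spaces, including under misspecification. Their estimator minimizes the exact empirical loss, which involves the true dynamics and the exact log-partition function. Debiased estimators [5, 6], which build on the inversion of Hotz and Miller [10], avoid exact planning but impose convergence rates on their nonparametric components. Theorem 4 shows that some such condition is unavoidable for finite actions and unknown dynamics. Recent score-based methods [11, 12] extract a reward from a learned score of the policy, which Algorithm 1 never estimates.

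Several of our ingredients are classical. First-order optimality conditions are used for IOC in [13], and a Laplace approximation around the demonstrations in [14]. Hansen and Singleton [9] exploit the orthogonality of forecast errors to the past. That an estimated instrument affects variance rather than validity is well known [15, 16]. When $W$ is known from the start, (2) is a Stein identity of the kind used in [7, 8], and Koehler et al. [17] relate score matching to likelihood through functional inequalities. Inequality (4) plays that role here, where only the predictable parts of the gradients are available and the policy is not a Gibbs measure of the reward.

Lemma 6 follows the envelope argument of [18], and a related identity underlies adjoint matching [19]. Lemma 10 uses the coupling of Talagrand [20] and the displacement convexity of McCann [21]; the causality of this coupling is studied in [22]. Theorem 4 is related to partial identification in discrete choice with unknown information [23] and to the slow-rate phenomenon of Ritov and Bickel [24].

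Our results have limits. The effect of the agent's own actions must be known and smooth, and the partner must be exogenous. Two people who share a reward and their information can instead be treated as one agent. Under misspecification, our bound multiplies the approximation error $\varepsilon$, whereas [3] compares with the best parameter at factor one. We have not optimized the dependence on $\delta$ or $b_0$. Finally, we learn only the reward, and simulating $\pi_{\hat\theta}$ still requires a planner.

## A Proofs

We first collect properties of the MaxEnt policy (Section A.1). We then study the moment equation (Section A.2), prove (4) (Section A.3), and analyze the estimator (Section A.4). Section A.5 proves the lower bounds. Throughout, $F_\theta(\pi)=\mathbb E_\pi R_\theta+H(\pi)$.

### A.1 Analysis of the MaxEnt Policy

**Lemma 5.** *For $\theta\in\Theta$, the policy $\pi_\theta$ is admissible. Under every admissible $\pi$, the gradients $\nabla R_\theta$ and $\nabla f$ are square integrable, and*
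$$F_\theta(\pi)=\log\mathcal Z_\theta-\mathrm{KL}(\pi\|\pi_\theta).\tag{7}$$

*Proof.* Let $K_t=\mathbb E[K|W_{1:t}]$. Backward induction in (1) gives a constant $C$ with
$$-K_t-C-\beta|a_{1:t}|^2\le Q_t\le K_t+C-c_0|a_{1:t}|^2,\tag{8}$$
and the same bounds for $V_t$ with $a_{1:t-1}$ in place of $a_{1:t}$. Hence
$$\pi_{\theta,t}\le\exp(2K_t+2C+\beta|a_{1:t-1}|^2-c_0|a_t|^2).$$
Jensen's inequality applied to $e^{c_0|A_t|^2/2}$ yields $\mathbb E_{\pi_\theta}[|A_t|^2|X_t]\le C'(1+K_t+|A_{1:t-1}|^2)$. So $\pi_\theta$ is admissible, and by (8) all $Q_t$ and $V_t$ are integrable under every admissible policy.

Given $W_{1:t}$, the actions $A_{1:t}$ are independent of the rest of $W$. Thus $\mathbb E_\pi R_\theta=\mathbb E_\pi Q_T$ and $\mathbb E_\pi V_t=\mathbb E_\pi Q_{t-1}$ for $t\ge2$. Telescoping gives $\mathbb E_\pi R_\theta-\log\mathcal Z_\theta=\sum_t\mathbb E_\pi\log\pi_{\theta,t}$, which is (7).

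For $g=\nabla R_\theta(0,w)$, smoothness gives $K\ge R_\theta(g/\beta,w)\ge-K+|g|^2/(2\beta)$. Therefore $|\nabla R_\theta|\le2\sqrt{\beta K}+\beta|a|$. Since $\Theta$ has interior, each column of $\nabla f$ is a multiple of a difference of two such gradients. ∎

**Lemma 6.** *For almost every $w_{1:t}$ and every $a_{1:t-1}$, the function $Q_t+\beta|a_t|^2/2$ is convex in $a_t$, and*
$$\nabla_tQ_t=\mathbb E_{\pi_\theta}[\nabla_tR_\theta|Z_t]\qquad\text{for almost every }a_t .$$

*Proof.* Start the telescoping argument of Lemma 5 at time $t$. It shows that $Q_t(x_t,a)$ is the maximum, over continuation policies, of the expected total reward plus the entropy of the later actions. The maximum is attained by $\pi_\theta$.

After playing $a'$, one possible continuation is to follow $\pi_\theta$ as though $a$ had been played. The later actions then have the same joint law with $W$, and the same entropy, as they do after $a$. With $g(a)=\mathbb E_{\pi_\theta}[\nabla_tR_\theta|Z_t=(x_t,a)]$, smoothness gives
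$$Q_t(x_t,a')\ge Q_t(x_t,a)+\langle g(a),a'-a\rangle-\tfrac\beta2|a'-a|^2 .$$
So $Q_t+\beta|\cdot|^2/2$ has the subgradient $g(a)+\beta a$ at every $a$. It is therefore convex, locally Lipschitz and almost everywhere differentiable, with the stated gradient. ∎

**Lemma 7.** *If $\zeta=\pi_{\theta^*}$ and $\theta^*$ is identifiable, then $J\succ0$.*

*Proof.* Suppose $\|\Delta\|_\zeta=0$ with $\Delta\ne0$, and rescale so that $\theta=\theta^*+\Delta\in\Theta$. The densities of $\zeta$ are positive, so $M_t\Delta=0$ almost everywhere for the product of $P$ and Lebesgue measure.

Assume that $\pi_\theta$ and $\pi_{\theta^*}$ agree after time $t$, which is vacuous for $t=T$. By Lemma 6, the gradients of their functions $Q_t$ differ by $M_t\Delta=0$. These locally Lipschitz functions then differ by a constant in $a_t$, so the policies agree at time $t$. Backward induction gives $\pi_\theta=\pi_{\theta^*}$, a contradiction. ∎

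### A.2 Analysis of the Moment Equation

**Lemma 8.** *With $\varepsilon=\mathrm{KL}(\zeta\|\pi_{\theta^*})$, we have $|\mathbb ES_{\theta^*}|^2\le2(\beta+2\ell^2)\varepsilon+16\Lambda^2\varepsilon^2$.*

*Proof.* Let $s=|\mathbb ES_{\theta^*}|$. Choose a unit vector $c$ with $\langle c,\mathbb ES_{\theta^*}\rangle=s$, and put $\varphi_t=u_tc$. Then $\sum_t\mathbb E|\varphi_t|^2=1$. For $\eta\ge0$ with $\eta\Lambda\le1/2$, deform the demonstration to
$$A_t'=A_t+\eta\varphi_t(Z_t).$$

For fixed $X_t$, the map $a\mapsto a+\eta\varphi_t(X_t,a)$ is a diffeomorphism of $\mathbb R^D$. By induction, $A_{1:t}$ can be recovered from $(W_{1:t},A'_{1:t})$. Hence $A'$ is generated by an admissible policy $\zeta'$, whose density at $A_t'$ is $\zeta_t(A_t|X_t)/\det(I+\eta\nabla_t\varphi_t)$.

If $\|E\|_{\rm op}\le1/2$, then $|\operatorname{tr}E^k|\le2^{2-k}\|E\|_F^2$ for $k\ge2$. The logarithmic series then gives $\log\det(I+E)\ge\operatorname{tr}E-\|E\|_F^2$. Together with smoothness of the reward, this yields
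$$H(\zeta')-H(\zeta)\ge\eta\sum_t\mathbb E\operatorname{div}_t\varphi_t-\eta^2\ell^2,$$
$$\mathbb E_{\zeta'}R_{\theta^*}-\mathbb ER_{\theta^*}\ge\eta\sum_t\mathbb E\langle\varphi_t,\nabla_tR_{\theta^*}\rangle-\beta\eta^2/2 .$$
By (7), $F_{\theta^*}(\zeta')-F_{\theta^*}(\zeta)\le\varepsilon$. With $b=\beta+2\ell^2$, we obtain $\varepsilon\ge\eta s-b\eta^2/2$.

If $\Lambda s/b\le1/2$, take $\eta=s/b$ to get $s^2\le2b\varepsilon$. Otherwise take $\eta=1/(2\Lambda)<s/b$ to get $\varepsilon\ge s/(4\Lambda)$. ∎

**Lemma 9.** *If $\zeta=\pi_{\theta^*}$, then (6) holds.*

*Proof.* Fix a unit vector $c$ and let $\varphi_t=u_tc$. By Lemma 6,
$$\langle c,S_{\theta^*}\rangle=\sum_tY_t+\sum_j\sum_t\langle\varphi_t,N_{t,j}\rangle,\qquad Y_t=\operatorname{div}_t\varphi_t+\langle\varphi_t,\nabla_tQ_t\rangle .$$

Condition on $X_t$, so that $A_t$ has density proportional to $e^{Q_t}$. If $Q_t$ and $\varphi_t$ are smooth, one integration by parts gives $\mathbb E[Y_t|X_t]=0$, and two give
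$$\mathbb E[Y_t^2|X_t]=\mathbb E\big[\operatorname{tr}\big((\nabla_t\varphi_t)^2\big)-\varphi_t^\top\nabla_t^2Q_t\,\varphi_t\,\big|X_t\big]\le\mathbb E\big[\|\nabla_t\varphi_t\|_F^2+\beta|\varphi_t|^2\,\big|X_t\big].$$

In general, convolve $Q_t$ and $\varphi_t$ in $a_t$ with a compactly supported mollifier. This preserves the convexity in Lemma 6. That convexity and (8) show that $\nabla_tQ_t$ grows at most linearly and that $e^{Q_t}$ has Gaussian tails. The integrations by parts are therefore valid for the mollified functions. The zero mean and the final inequality pass to the limit by dominated convergence.

The $Y_t$ are martingale differences, so $\mathbb E(\sum_tY_t)^2\le\ell^2+\beta$. For fixed $j$, the terms $\langle\varphi_t,N_{t,j}\rangle$ are also martingale differences in $t$, and their sum has $L^2$ norm at most $\sigma_j$. The triangle inequality gives $\sqrt v\le\sqrt{\beta+\ell^2}+\sigma$. ∎

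### A.3 Analysis of the Excess Loss

In this section $\Delta=\theta-\theta^*$ and $\varepsilon=\mathrm{KL}(\zeta\|\pi_{\theta^*})$.

**Lemma 10.** *Inequality (4) holds in case (a).*

*Proof.* Order the $TD$ action coordinates by time, and take independent uniform variables $U_1,\dots,U_{TD}$, independent of $W$. Generate $A$ from $\zeta$ and $\tilde A$ from $\pi_\theta$ one coordinate at a time, by applying the respective conditional quantile functions $q_i$ and $\tilde q_i$ to the same $U_i$. For $\eta\in[0,1]$, let $A^\eta=(1-\eta)A+\eta\tilde A$.

We use two facts about distributions on the line. The quantile function $q$ of a density $p$ is strictly increasing, with $q'=1/p(q)\in(0,\infty)$ almost everywhere. Conversely, a quantile function whose derivative is positive almost everywhere belongs to a distribution with a density.

Strict monotonicity implies, by induction, that the uniforms used so far can be recovered from the observed part of $W$ and the coordinates of $A^\eta$ generated so far. This has two consequences.

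First, $\Gamma_t=\tilde A_t-A_t$ is a function of $Z_t=(W_{1:t},A_{1:t})$.

Second, $A^\eta$ is generated by a causal policy $\pi^\eta$ with conditional quantile functions $(1-\eta)q_i+\eta\tilde q_i$. Hence
$$H(\pi^\eta)=\sum_i\mathbb E\log\big[(1-\eta)q_i'(U_i)+\eta\tilde q_i'(U_i)\big]\ge H(\zeta)+\eta h,\qquad h=H(\pi_\theta)-H(\zeta).$$
Finite second moments make the positive parts of all these logarithms integrable. Their negative parts are integrable for $\eta\in\{0,1\}$ by admissibility, and for other $\eta$ by concavity. So $\pi^\eta$ is admissible.

Put $s=\mathbb E|\Gamma|^2$ and $g_\theta=\mathbb E\langle\nabla R_\theta(Z),\Gamma\rangle$. By (7), strong concavity and smoothness,
$$\mathrm{KL}(\zeta\|\pi_\theta)=F_\theta(\pi_\theta)-F_\theta(\zeta)\le g_\theta+h-\alpha s/2,$$
$$\varepsilon\ge F_{\theta^*}(\pi^\eta)-F_{\theta^*}(\zeta)\ge\eta(g_{\theta^*}+h)-\beta\eta^2s/2 .$$
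Because $\Gamma_t$ is a function of $Z_t$,
$$g_\theta-g_{\theta^*}=\sum_t\mathbb E\langle M_t\Delta,\Gamma_t\rangle\le\|\Delta\|_\zeta\sqrt s .$$
Combining the three inequalities with $\eta=\alpha/(2\beta)$ gives
$$\mathrm{KL}(\zeta\|\pi_\theta)\le\frac{2\beta}\alpha\varepsilon+\|\Delta\|_\zeta\sqrt s-\frac{\alpha s}4\le\frac{2\beta}\alpha\varepsilon+\frac{\|\Delta\|_\zeta^2}\alpha .\qquad∎$$

**Lemma 11.** *Inequality (4) holds in case (b).*

*Proof.* Let $\mu=\mathcal N(0,I_D)$ and $\rho=e^{4b_0}$. Add a dummy action $A_0\sim\mu$, independent of everything else. Given $W$, the policy $\pi_\theta$ is a Markov chain with kernels $k_t^\theta(x,y)\mu(dy)$, where $k_t^\theta(x,y)\propto\exp(r_t^\theta(x,y)+U_t(y))$. Here $U_T=0$ and
$$U_t(y)=\mathbb E\Big[\log\int e^{r^\theta_{t+1}(y,y')+U_{t+1}(y')}\mu(dy')\,\Big|\,W_{1:t}\Big].$$
The oscillation of $U_t$ is at most $2b_0$, so $1/\rho\le k_t^\theta\le\rho$.

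Write $k_t=k_t^{\theta^*}$, and let $\mathbb E_\theta$ and $\mathbb E_*$ denote expectations under $\pi_\theta$ and $\pi_{\theta^*}$. For a function $\varphi(x,y)$ that may also depend on $W$, set
$$\|\varphi\|^2=\mathbb E\iint|\varphi|^2\,d\mu\,d\mu,\qquad\varphi^\circ=\varphi-\int\varphi\,\mu(dy).$$
The Gaussian Poincaré inequality states that $\|\varphi^\circ\|\le\|\partial_2\varphi\|$. Let $h_t=r_t^\theta-r_t^{\theta^*}$ and
$$m_t(x,y)=\partial_2h_t(x,y)+\mathbb E\Big[\int\partial_1h_{t+1}(y,y')\,k_{t+1}(y,y')\,\mu(dy')\,\Big|\,W_{1:t}\Big].$$
Terms with index $T+1$ are zero. Put $m^2=\sum_t\|m_t\|^2$ and $\kappa^2=\sum_t\|k_t^\theta-k_t\|^2$.

*Step 1: decomposing the reward difference.* Write $h_t(x,y)=p_t(x)+q_t(y)+e_t(x,y)$, where $q_t=\int h_t\,\mu(dx)$ and $p_t$ is chosen so that
$$\int e_t(x,y)\,k_t(x,y)\,\mu(dy)=0.\tag{9}$$
The second term of $m_t$ does not depend on $x$. Therefore $\partial_2e_t=m_t-\int m_t\,\mu(dx)$, and $\|e_t^\circ\|\le\|m_t\|$. By (9), we also have $\int e_t^2k_t\,\mu(dy)\le\rho\int(e_t^\circ)^2\mu(dy)$.

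Differentiate (9) in $x$. Since $\partial_1\log k_t-\partial_1r_t^{\theta^*}$ does not depend on $y$, we get
$$\int\partial_1e_t\,k_t\,\mu(dy)=-\int e_t\,\partial_1r_t^{\theta^*}\,k_t\,\mu(dy).$$
The right side has norm at most $b_1\sqrt\rho\,\|m_t\|$.

Define $g_t=q_t+\mathbb E[p_{t+1}|W_{1:t}]$, a function of $y$. Substituting the decomposition into $m_t$ gives
$$\int m_t\,\mu(dx)=\nabla g_t+\mathbb E\Big[\int\partial_1e_{t+1}\,k_{t+1}\,d\mu\,\Big|\,W_{1:t}\Big].$$
Hence $\|g_t^\circ\|\le\|m_t\|+b_1\sqrt\rho\,\|m_{t+1}\|$.

*Step 2: comparing the two MaxEnt policies.* Let $\mathcal D=\mathrm{KL}(\pi_\theta\|\pi_{\theta^*})+\mathrm{KL}(\pi_{\theta^*}\|\pi_\theta)$. By (7) and causality,
$$\mathcal D=(\mathbb E_\theta-\mathbb E_*)\sum_th_t=(\mathbb E_\theta-\mathbb E_*)\sum_t(g_t^\circ+e_t),$$
where the functions are evaluated at $(A_{t-1},A_t)$. Condition on $W$ and exchange the kernels one step at a time. By (9), this gives
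$$\mathcal D=\sum_t\mathbb E_\theta\int\big[(k_t^\theta-k_t)\Psi_t^\circ\big](A_{t-1},y)\,\mu(dy),\qquad\Psi_t=e_t+\sum_{j\ge t}\mathbb E_*[g_j^\circ(A_j)|A_t=y,W].$$

For $j>t$, applying $k_j$ to $g_j^\circ$ produces a function bounded in absolute value by $(\rho\int(g_j^\circ)^2d\mu)^{1/2}$. Each earlier kernel is at least $1/\rho$, so it shrinks oscillation by the factor $1-1/\rho$. A standard deviation is at most half the oscillation, and so
$$\|\Psi_t^\circ\|\le\|m_t\|+\|g_t^\circ\|+\sqrt\rho\sum_{j>t}(1-1/\rho)^{j-t-1}\|g_j^\circ\| .$$
Young's convolution inequality and Step 1 give
$$\Big(\sum_t\|\Psi_t^\circ\|^2\Big)^{1/2}\le\big[1+(1+\rho^{3/2})(1+b_1\sqrt\rho)\big]m\le3\rho^2(1+b_1)\,m .$$

Given $W$, every $A_{t-1}$ has a $\mu$-density in $[1/\rho,\rho]$ under both policies. Cauchy–Schwarz therefore gives $\mathcal D\le3\rho^3(1+b_1)m\kappa$. The chain rule for divergences gives
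$$\mathcal D\ge\rho^{-1}\sum_t\mathbb E\iint(k_t^\theta-k_t)\log\frac{k_t^\theta}{k_t}\,d\mu\,d\mu\ge\rho^{-2}\kappa^2 .$$
Thus
$$\kappa\le3\rho^5(1+b_1)\,m.\tag{10}$$

*Step 3: passing to $\zeta$.* Let $\varepsilon_t=\mathbb E\,\mathrm{KL}(\zeta_t(\cdot|X_t)\|\pi_{\theta^*,t}(\cdot|X_t))$ and $\varepsilon_0=0$, so that $\sum_t\varepsilon_t=\varepsilon$. Condition on $W$ and on the actions before time $t-1$. Let $\nu$ and $\nu^*$ be the resulting laws of $(A_{t-1},A_t)$ under $\zeta$ and $\pi_{\theta^*}$. Then $\mathbb E\,\mathrm{KL}(\nu\|\nu^*)=\varepsilon_{t-1}+\varepsilon_t$ and $\nu^*\ge\rho^{-2}\mu\otimes\mu$.

For bounded $\varphi\ge0$,
$$\int\varphi\,d\nu^*\le2\int\varphi\,d\nu+2\sup\varphi\cdot\mathrm{KL}(\nu\|\nu^*).$$
This follows from $b\le2a+2(\sqrt a-\sqrt b)^2$ applied to the densities, because the squared Hellinger distance is at most the divergence. Taking $\varphi=|m_t|^2\le16b_1^2$ gives
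$$\rho^{-2}\|m_t\|^2\le2\,\mathbb E|m_t(A_{t-1},A_t)|^2+32b_1^2(\varepsilon_{t-1}+\varepsilon_t).$$

The quantities $m_t(A_{t-1},A_t)$ and $M_t\Delta$ differ only in the policy used to draw $A_{t+1}$. By Pinsker's inequality, their mean squared difference is at most $8b_1^2\varepsilon_{t+1}$. Summing over $t$,
$$m^2\le4\rho^2\big(\|\Delta\|_\zeta^2+24b_1^2\varepsilon\big).\tag{11}$$

Finally, use the entropy inequality $\int\varphi\,d\nu\le\mathrm{KL}(\nu\|\nu^*)+\log\int e^\varphi d\nu^*$ with $\varphi=\log(k_t/k_t^\theta)$. We have
$$\int\frac{k_t^2}{k_t^\theta}\,\mu(dy)\le1+\rho\int(k_t-k_t^\theta)^2\mu(dy),$$
and the first marginal of $\nu^*$ is at most $\rho\mu$. Hence $\mathbb E\log(k_t/k_t^\theta)\le\varepsilon_{t-1}+\varepsilon_t+\rho^2\|k_t-k_t^\theta\|^2$. It follows that
$$\mathrm{KL}(\zeta\|\pi_\theta)=\varepsilon+\sum_t\mathbb E\log(k_t/k_t^\theta)\le3\varepsilon+\rho^2\kappa^2 .$$
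By (10) and (11), this is at most $3\varepsilon+36\rho^{14}(1+b_1)^2(\|\Delta\|_\zeta^2+24b_1^2\varepsilon)$. ∎

### A.4 Analysis of the Estimator

*Proof of Theorem 1.* Since $\mathbb EG=I$, the columns of $u$ are orthonormal for the inner product $\sum_t\mathbb E\langle\cdot,\cdot\rangle$. The vector $(\mathbb EB)\Delta=\sum_t\mathbb Eu_t^\top M_t\Delta$ lists the coefficients of the projection of $(M_t\Delta)_t$ on these columns. Definition 1 therefore says that $\gamma$ is the least singular value of $(\mathbb EB)J^{-1/2}$.

Let $\hat B$ be the sample mean of $B$. By Markov's inequality and $n\ge n_0/\delta$, each of the events
$$\|\hat G-I\|_F^2+\gamma^{-2}\|(\hat B-\mathbb EB)J^{-1/2}\|_F^2\le\frac14,\qquad|\hat S_{\theta^*}-\mathbb ES_{\theta^*}|^2\le\frac{2vd}{\delta n}$$
has probability at least $1-\delta/2$. Suppose both hold, and let $\Delta=\hat\theta-\theta^*$. Then $I/2\preceq\hat G\preceq3I/2$ and $|\hat B\Delta|\ge\gamma\|\Delta\|_\zeta/2$.

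The vector $\hat G^{-1/2}\hat S_{\hat\theta}$ is the point of least norm in the convex set $\{\hat G^{-1/2}\hat S_\theta:\theta\in\Theta\}$. Its distance to any point of this set is at most the norm of that point. Hence
$$\frac{\gamma^2}6\|\Delta\|_\zeta^2\le|\hat G^{-1/2}\hat B\Delta|^2\le|\hat G^{-1/2}\hat S_{\theta^*}|^2\le2|\hat S_{\theta^*}|^2\le\frac{8vd}{\delta n}+4|\mathbb ES_{\theta^*}|^2 .$$
Lemma 8 now gives (3). Lemmas 10 and 11 give (4), and (5) is the case $\varepsilon=0$. ∎

*Proof of Theorem 2.* Let $k(z,z')=e^{-|z-z'|^2}$ and $\bar u_t(z)=\mathbb E[k(z,Z_t)M_t(Z_t)]$. Each entry of $u_t$ is an average of independent square-integrable elements of the reproducing kernel Hilbert space of $k$. It converges in probability, in the norm of that space, to the corresponding entry of $\bar u_t$. This norm controls the supremum of a function and of its first derivatives.

For the instrument $\bar u$, before normalization,
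$$\Delta^\top(\mathbb EB)\Delta=\sum_t\mathbb E\big[k(Z_t,Z_t')\langle M_t(Z_t)\Delta,M_t(Z_t')\Delta\rangle\big],$$
where $Z'$ is an independent copy of $Z$. The Fourier transform of the Gaussian is strictly positive. So this expression is positive unless all the finite vector measures $M_t\Delta\,d\zeta$ vanish, which by Lemma 7 happens only for $\Delta=0$. Thus $\mathbb EB$ is invertible. So is $\mathbb EG$, since $\bar uc=0$ would imply $c^\top\mathbb EB=0$. Hence $\bar u$ has a positive edge.

For $\bar u$, the quantities $v$ and $n_0$ are finite by Lemma 5. Near $\bar u$, the normalization, $\gamma$, $v$ and $n_0$ are continuous under uniform convergence of $u$ and its first derivatives. Apply (3) conditionally on the demonstrations used in Step 1. For a constant $C$ and every $\delta$, we get $\|\hat\theta-\theta^*\|_\zeta^2\le C/(\delta n)$ with probability at least $1-\delta-o(1)$. Since $J\succ0$, the first claim follows.

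For $\Delta=\theta-\theta^*$, (7) and the entropy inequality give
$$L(\theta)-L(\theta^*)=\langle\Delta,\mathbb E_{\pi_\theta}f-\mathbb Ef\rangle-\mathrm{KL}(\pi_\theta\|\pi_{\theta^*})\le\log\mathbb Ee^{\langle\Delta,f-\mathbb Ef\rangle}.$$
Under the moment condition, the right side is $O(|\Delta|^2)$ near zero. This proves the second claim. ∎

### A.5 Analysis of the Lower Bounds

*Proof of Theorem 3.* Let $W_1=(\phi,s)$, with $\phi\sim\mathcal N(0,I_d)$ and $s$ independent and uniform on $[0,1]$. Let $W_2=(y_0,y)\in\mathbb R\times\mathbb R^d$. Take
$$R_\theta=-a^2/2+a(y_0+\langle\theta,y\rangle),\qquad\Theta=\{|\theta|\le1/2\},\qquad u=\phi^\top .$$

*The environments.* Divide $[0,1]$ into $N$ equal cells, and let a table assign a vector $(\xi_0,\xi)\in\mathbb R\times\mathbb R^d$ to each cell. For $\theta\in\Theta$, define the linear map
$$E_\theta(\xi_0,\xi)=(\xi_0-\langle\theta,\xi\rangle,\ \xi)/\sqrt2 .$$
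Its norm is at most one, because $(\xi_0-\langle\theta,\xi\rangle)^2\le2\xi_0^2+|\xi|^2/2$. When the true parameter is $\theta$, let the law of $W_2$ given $W_1$ be
$$(y_0,\ y-\gamma\phi)\sim\mathcal N\big(E_\theta(\xi_0,\xi),\ I-E_\theta E_\theta^\top\big),$$
where $(\xi_0,\xi)$ is the table entry for the cell of $s$. The demonstrator then plays $A\sim\mathcal N(\gamma\langle\theta,\phi\rangle+\xi_0/\sqrt2,\ 1)$.

Call a table *good* if the average of $\xi\xi^\top$ over its cells lies between $I/2$ and $3I/2$. We have $M_1^\top=\gamma\phi+\xi/\sqrt2$, $\mathbb EG=I$ and $\mathbb EB=\gamma I$. For a good table, $I/4\preceq J\preceq I$, so the edge is at least $\gamma$ and $n_0=O(d^2/\gamma^2)$. Also $S_\theta=\phi\,(y_0+\langle\theta,y\rangle-A)$. The scalar factor is centered and independent of $\phi$, with variance $3/2+|\theta|^2$, so $v\le2$. The excess loss is
$$\tfrac12\|\hat\theta-\theta\|_\zeta^2\ge|\hat\theta-\theta|^2/8 .$$

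*Reduction to regression.* Draw the table entries independently from $\mathcal N(0,I_{d+1})$. With probability at least $1-n^2/N$, the demonstrations fall in distinct cells. On this event, after averaging over the table, they follow a model in which every demonstration has a fresh entry.

In that model $(y_0,y-\gamma\phi)$ is standard Gaussian and independent of $W_1$, whatever $\theta$ is. The residual $A-\gamma\langle\theta,\phi\rangle$ has variance $3/2$, covariance $1/2$ with $y_0$, and covariance zero with $y-\gamma\phi$. So the law of $W$ does not depend on $\theta$, and
$$A\,|\,W\sim\mathcal N\big(\gamma\langle\theta,\phi\rangle+y_0/2,\ 5/4\big).$$

*The testing bound.* Draw $\theta$ uniformly from $\{\pm\tau\}^d$, where $\tau^2=\min\{1/(4d),1/(8\gamma^2n)\}$. For two parameters that differ in one sign, the divergence between the laws of $n$ samples is $8n\gamma^2\tau^2/5\le1/5$. Their total variation distance is below $1/3$ by Pinsker's inequality.

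Each sign of $\theta$ is therefore missed with probability at least $1/3$. Consequently, at least $d/6$ signs are missed with probability at least $1/5$, and then $|\hat\theta-\theta|^2\ge d\tau^2/6$.

As $N\to\infty$, the probabilities of a repeated cell and of a bad table tend to zero. Hence, for some $\theta$ and some good table, the excess loss is at least $d\tau^2/48\ge\min\{1,d/(\gamma^2n)\}/400$ with probability at least $1/6$. ∎

*Proof of Theorem 4.* Let $\pi_\theta(a|p)\propto e^{-a^2/2+\theta pa}$ on $\mathcal A$. Its variance is bounded below for $\theta\in[0,3]$ and $p\in[1/4,3/4]$. Thus $L(\theta)-L(\theta^*)\ge c(\theta-\theta^*)^2$, with $c>0$ depending only on $\mathcal A$.

Let $\psi_\theta(p)$ be the vector with entries $\pi_\theta(a|p)\,p^y(1-p)^{1-y}$, indexed by $(a,y)$. Its entries sum to one. For $\theta>0$ they are linearly independent on every interval, because the functions $e^{\theta pa}$ and $pe^{\theta pa}$, $a\in\mathcal A$, are linearly independent.

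A *sketch* consists of a parameter $\theta\in[1,2]$ and a finite partition of $[0,1]$ into intervals, called cells. Each cell carries a nondegenerate closed interval $I\subset[1/4,3/4]$ and a positive continuous probability density $\nu$ on $I$. A sketch defines a law of $(s,a,y)$: the context $s$ is uniform, and $(a,y)$ has probabilities $\int_I\psi_\theta\,\nu\,dp$ for the cell of $s$. We use two operations on sketches.

*Shifting.* For $\theta'$ close to $\theta$, replace the density of each cell by $\nu'=\nu+\langle b,\psi_{\theta'}\rangle$, where
$$b=\Big(\int_I\psi_{\theta'}\psi_{\theta'}^\top dp\Big)^{-1}\int_I(\psi_\theta-\psi_{\theta'})\,\nu\,dp .$$
Then $\int_I\psi_{\theta'}\nu'=\int_I\psi_\theta\nu$, and summing the entries gives $\int_I\nu'=1$. Since $b\to0$ as $\theta'\to\theta$, all the new densities are positive for small shifts. We obtain a sketch with parameter $\theta'$ and exactly the same law.

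*Refining.* Cut each cell into $N$ equal pieces. Cut each piece in two, in proportion to the $\nu$-masses of the two halves of $I$. Give the two parts these halves, with the corresponding conditional densities.

As $N\to\infty$, the new density of $(s,a,y)$ oscillates periodically around the old one within each cell, so it converges to it weak-$*$ in $L^\infty$. The same holds for its $n$-fold product, because the densities are bounded and product functions span a dense subspace of $L^1$. Hence refining changes the probabilities of any finite list of events, each involving finitely many samples, by as little as we wish. For a randomized estimator, apply this to the conditional probabilities of the events given the samples.

*The construction.* Start from $\theta_0=3/2$, a single cell with the uniform density on $[1/4,3/4]$, and $\tau_0=1$. Stage $j\ge1$ has three steps.

1. Choose $\tau_j\in(0,\tau_{j-1}/5]$ small enough that the current sketch can be shifted to $\theta_{j-1}+\tau_j$. Choose $n_j$, larger than all earlier sample sizes, with $\omega_{n_j}\le c\tau_j^2/16$.
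2. The shifted and unshifted sketches have the same law. For one of their two parameters, call it $\theta_j$, the event $E_j=\{|\hat\theta_{n_j}-\theta_j|\ge\tau_j/2\}$ therefore has probability at least $1/2$. Keep that sketch.
3. Refine it so that the probabilities of $E_1,\dots,E_j$ each change by at most $2^{-j}/6$.

The parameters converge to some $\theta^*\in[3/2,7/4]$ with $|\theta^*-\theta_j|\le\tau_j/4$. For each $s$, the attached intervals are nested and halve in length at every stage. They shrink to a point $p(s)$, and $p$ is measurable.

The densities of the sketches converge uniformly to the density of the instance $(p,\theta^*)$. Under that instance, every $E_j$ thus has probability at least $1/2-1/6=1/3$. On $E_j$ we have $|\hat\theta_{n_j}-\theta^*|\ge\tau_j/4$, so the excess loss is at least $c\tau_j^2/16\ge\omega_{n_j}$. ∎
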